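# Memory and Horizon in Value-based Control: Exact Rates for Inverse Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate value iteration produces estimates that need not be the values of any policy. Inverse policy evaluation acts according to the policy most consistent with such an estimate. With backup errors of size $\epsilon$ and horizon $H=1/(1-\gamma)$, this policy can lose order $\epsilon H^2$, as can the greedy one. We determine how much of this loss can be removed by storing more value functions. Among all convergent iterations that store $K$ value functions and combine them with fixed linear coefficients, the best worst-case loss is
$$\Theta\big(\epsilon H\cdot K(H^{1/(2K)}-1)\big),$$
with constants independent of $K$ and $H$. A mixture of $K$ moving averages attains it. In particular, the usual soft target update has horizon exponent exactly $3/2$, and two target functions give $5/4$. We also prove two lower bounds for schedules. No step-size schedule beats $H^{3/2}$, and no averaging schedule, even with unlimited memory, beats $H\log H$.

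## 1 Consistent Value Estimates

A value-based agent must turn its estimates into behavior. Chan, De Asis and Sutton (2020) point out that value iteration can output estimates that belong to no policy. They propose *inverse policy evaluation* (IPE), which follows the policy whose Bellman equation the estimate comes closest to satisfying. They seek behavior that improves with the estimates and needs no schedule.

Their guarantee for approximate value iteration (their Theorem 2) has an unusual feature. Its only term of order $H^2$ involves the *differences* between consecutive errors. An estimate that is wrong in a steady way remains almost consistent, while one whose error keeps changing may not. This raises a question about the iteration itself. Can it keep its estimates consistent when the errors change arbitrarily, and how much must it remember to do so?

We answer this question up to absolute constants. Define
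$$\Phi_K(H)=K\big(H^{1/(2K)}-1\big).$$
This quantity decreases from $\sqrt H-1$ to $\frac12\ln H$ as $K$ grows.

| Iteration | Order of the worst-case loss |
|---|---|
| Plain approximate value iteration | $\epsilon H^2$ |
| One soft target, or the best step-size schedule | $\epsilon H^{3/2}$ |
| Best fixed linear rule with two stored functions | $\epsilon H^{5/4}$ |
| Best fixed linear rule with $K$ stored functions | $\epsilon H\,\Phi_K(H)$ |
| Best averaging schedule with unlimited memory | $\epsilon H\log H$ |

We contribute 1) a schedule-free algorithm that attains $\epsilon H\Phi_K(H)$, 2) a matching lower bound for all convergent fixed linear rules, including those with momentum, 3) matching lower bounds for schedules, and 4) an extension of the upper bound to fitted Q-iteration with least-squares errors. Every rate in the table holds for both IPE and greedy behavior.

## 2 Reinforcement Learning

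We consider finite Markov decision processes (MDPs) with discount factor $\gamma\in[0.9,1)$, so that $H\ge10$. For a function $V$ on states, the *lookahead* of action $a$ in state $s$ is $r(s,a)+\gamma\sum_{s'}p(s'|s,a)V(s')$. The operator $\mathcal T^\pi$ averages the lookaheads under a policy $\pi$, and $\mathcal T$ maximizes them. These operators are $\gamma$-contractions in the supremum norm $\|\cdot\|$, with fixed points $V^\pi$ and $V^*$. The *loss* of $\pi$ is $\|V^*-V^\pi\|$.

An *evaluation policy* of $V$ minimizes $|(\mathcal T^\pi V)(s)-V(s)|$ in every state $s$. It therefore solves the IPE problem in every weighted $\ell_p$ norm at once. The *inconsistency* and the *residual* of $V$ are
$$\operatorname{inc}(V)=\min_\pi\|\mathcal T^\pi V-V\|,\qquad \operatorname{res}(V)=\|\mathcal TV-V\|.$$
We have $\operatorname{inc}(V)\le\operatorname{res}(V)$. The inconsistency vanishes exactly on the value function polytope of Dadashi et al. (2019).

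## 3 Approximate Value Iteration

At step $k$, an algorithm holds an estimate $V_k$ and receives an inexact backup
$$U_k=\mathcal TV_k+e_k,\qquad\|e_k\|\le\epsilon .$$
The errors may be biased and may depend on the past. Plain approximate value iteration sets $V_{k+1}=U_k$. Its greedy policies have asymptotic loss at most $2\gamma\epsilon H^2$ (Bertsekas and Tsitsiklis, 1996), and this is tight (Scherrer and Lesner, 2012).

Linear dependence on $H$ is possible if other parts of the method change. One can output a non-stationary policy (Scherrer and Lesner, 2012), regularize the backup toward the previous policy (Vieillard et al., 2020), or replace regression by a minimax problem (Xie and Jiang, 2020). We keep the ordinary backup and derive a stationary policy from $V_k$.

The most common modification in practice is the soft update
$$V_{k+1}=(1-\tau)V_k+\tau U_k. \tag{1}$$
It is the synchronous form of Q-learning with step size $\tau$, and it models a soft target network (Lillicrap et al., 2016). Smirnova and Dohmatob (2020) and Asadi et al. (2022) study error propagation under such damping. To our knowledge, its worst-case horizon exponent had not been determined.

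The closest earlier results concern nonexpansive maps. For iteration (1), Bravo, Cominetti and Pavez-Signé (2019) bound the effect of an error by the inverse square root of its age. Our Theorem 1 is a discounted counterpart of their bound. Our upper bounds start from their identity for differences of iterates, which goes back to Baillon and Bruck (1996) and Cominetti, Soto and Vaisman (2014).

More recently, Lee (2026) shows that the error term of the dual Halpern iteration grows only logarithmically in the number of steps. The weights of that iteration depend on the step and on the length of the run. Our Theorem 2 attains a logarithm with fixed weights, and Theorem 4 shows that no averaging weights can remove it. We know of no earlier result on the dependence on $K$.

## 4 Averaged Backups

Proofs are collected in Appendix A.

We keep $K$ moving averages of the backups, with rates $\tau_l\in(0,1)$. We mix them with weights $p_l\ge0$ that sum to one:
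$$X^l_0=V_0,\qquad X^l_{k+1}=(1-\tau_l)X^l_k+\tau_lU_k,\qquad V_k=\sum_{l=0}^{K-1}p_lX^l_k. \tag{2}$$
Each step uses one backup, whatever the value of $K$.

### 4.1 How does the residual control the loss?

The following standard bound also underlies the guarantees of Chan et al. (2020).

**Proposition 1.** *If $\pi$ is an evaluation policy or a greedy policy of $V$, then*
$$\|V^*-V^\pi\|\le\|V^*-V\|+H\operatorname{res}(V)\le2H\operatorname{res}(V).$$

Averaging cannot bring $\|V^*-V_k\|$ below $\epsilon H$ in the worst case, because a constant error passes through any average. Any gain must therefore come from the residual.

### 4.2 How do errors pass through the averages?

Put $a_l=\tau_l/(2-\tau_l)$, and define
$$A=\frac2\pi\int_0^\infty\frac{\sum_lp_l\frac{(1+a_l)a_l}{a_l^2+x^2}}{\frac1H+\gamma\sum_lp_l\frac{(1-a_l^2)x^2}{a_l^2+x^2}}\,\frac{dx}{1+x^2},\qquad N_0=2\max\Big\{\max_l\frac1{\tau_l},\;H\sum_l\frac{p_l}{\tau_l}\Big\}. \tag{3}$$

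**Proposition 2.** *Iteration (2) satisfies $\limsup_k\|V_k-V^*\|\le\epsilon H$ and*
$$\operatorname{res}(V_k)\le2\epsilon A+3\|V_0-V^*\|\,e^{-k/N_0}.$$
*The same holds in any seminorm in which $\mathcal T$ is a $\gamma$-contraction.*

Although $\mathcal T$ is nonlinear, the amplification $A$ is an explicit integral that depends only on $\gamma$, the rates and the weights.

## 5 Averaging for Control

> **Algorithm 1: Value iteration and IPE with $K$ averages**
>
> Given: rates $\tau_l$, weights $p_l$, and an initial estimate $V_0$. Set every $X^l\leftarrow V_0$.
>
> Repeat:
> 1. Set $V\leftarrow\sum_lp_lX^l$.
> 2. Derive behavior from $V$, by IPE or greedily.
> 3. Compute an approximate backup $U\approx\mathcal TV$.
> 4. Set $X^l\leftarrow X^l+\tau_l(U-X^l)$ for every $l$.

Write $\pi_k$ for the policy derived from $V_k$.

**Theorem 1 (One average).** *For the soft update (1) with $\tau\in(0,1)$, we have $A\le\sqrt{H/(1-\tau)}$. Hence*
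$$\limsup_k\|V^*-V^{\pi_k}\|\le\epsilon H+\frac{2\epsilon H^{3/2}}{\sqrt{1-\tau}}.$$

For $\gamma=0.99$ and small $\tau$, this is about $2{,}100\,\epsilon$. The classical bound is $19{,}800\,\epsilon$.

**Theorem 2 ($K$ averages).** *Let $1\le K\le\log_2H$ and $B=H^{1/K}$. Choose*
$$p_l\propto B^{-l},\qquad\frac1{\tau_l}=\frac12+(2B)^l,\qquad l=0,\dots,K-1.$$
*Then $A\le40KH^{1/(2K)}$ and $N_0\le2^{K+1}H$. Consequently, for every $K\ge1$, some mixture of at most $K$ averages satisfies*
$$\limsup_k\operatorname{inc}(V_k)\le500\,\epsilon\,\Phi_K(H),\qquad\limsup_k\|V^*-V^{\pi_k}\|\le1000\,\epsilon H\,\Phi_K(H).$$

The mixture puts most of its weight on the fastest average and geometrically less on slower ones. For fixed $K$, it forgets its initialization on a time scale of $O(H)$ steps, as value iteration does. Taking $K=\lceil\delta\log_2H\rceil$ for a small fixed $\delta>0$ gives loss $O(\epsilon H\log H)$ on a time scale of $O(H^{1+\delta})$.

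Because Proposition 2 holds in seminorms, it also covers regression errors. Fix an initial state distribution, and let $J(\pi)$ be the expected return from it. Call a distribution *admissible* if it is the law of $(S_t,A_t)$ for some $t$ under some non-stationary policy.

**Corollary 1 (Fitted Q-iteration).** *Run (2) on action values $Q_k$, with backup errors at most $\epsilon$ in $L_2(\mu)$. Suppose every admissible $\nu$ has a density with $\mathbb E_\mu[(\nu/\mu)^2]\le C$. Then the greedy policies satisfy*
$$\limsup_k\big(J(\pi^*)-J(\pi_k)\big)\le4\sqrt C\,\epsilon HA.$$
*With the parameters of Theorem 2, this is $O(\sqrt C\,\epsilon H\,\Phi_K(H))$.*

## 6 The Limits of Memory

**Question 1: Is there a better use of $K$ stored functions?** We could feed one average into another, or use negative coefficients to add momentum. A *linear scheme with $K$ registers* is any iteration
$$X^l_0=V_0,\qquad X^l_{k+1}=\sum_mM_{lm}X^m_k+b_lU_k,\qquad V_k=\sum_lc_lX^l_k, \tag{4}$$
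with real coefficients satisfying $M\mathbf 1+b=\mathbf 1$ and $c^\top\mathbf 1=1$. The coefficients may depend on $\gamma$ and $\epsilon$. The scheme is *sound* if, with exact backups, $V_k\to V^*$ from every $V_0$ in every MDP with discount $\gamma$. Iteration (2) is sound by Proposition 2.

**Theorem 3 (Optimality).** *There is an absolute constant $c_0>0$ with the following property. For every sound linear scheme with $K$ registers, there are a deterministic MDP, errors of size at most $\epsilon$, and a time $k$ such that, starting from $V_0=V^*$,*
$$\operatorname{inc}(V_k)\ge c_0\,\epsilon\,\Phi_K(H),\qquad\|V^*-V^{\pi_k}\|\ge c_0\,\epsilon H\,\Phi_K(H).$$
*This holds for both the evaluation policy and the greedy policy. The MDP has at most $H$ states and at most two actions per state, and $k$ can be taken arbitrarily large.*

The proof represents the scheme by a rational function of degree at most $K$. The modulus of this function must rise by a factor $H$, and it has only $K$ frequency ranges in which to do so. Inside a long range the function is almost imaginary, so errors at that frequency travel far without decaying. This is a quantitative use of the gain–phase relation of Bode (1945). For plain value iteration, the same construction makes IPE lose at least $\epsilon H^2/7$. The bound of Chan et al. (2020) therefore has the right order.

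**Question 2: Do schedules help?** An *averaging schedule* sets
$$V_k=w_{k,-1}V_0+\sum_{i=0}^{k-1}w_{k,i}U_i,$$
with nonnegative weights that sum to one. The weights are chosen in advance and may depend on the length of the run. We must exclude schedules that have barely moved. Say that a schedule has *made progress by time $k$* if it gives $V_k\le1/8$ in the one-state, zero-reward MDP with $V_0=1$ and exact backups.

**Theorem 4 (Schedules).** *Suppose an averaging schedule has made progress by time $k$. Each bound below is met by some deterministic MDP and errors of size at most $\epsilon$, with $V_0=V^*$, for both IPE and greedy behavior.*

*(a) For every such schedule,*
$$\|V^*-V^{\pi_k}\|\ge\Big(\tfrac1{16}\lfloor\log_4(H/2)\rfloor-3\Big)\epsilon H.$$

*(b) If the schedule has the form $V_{i+1}=(1-\alpha_i)V_i+\alpha_iU_i$ with $\alpha_i\in[0,1]$, then*
$$\|V^*-V^{\pi_k}\|\ge\Big(\tfrac1{12}\sqrt H-4\Big)\epsilon H.$$

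So a constant step size has the optimal order among all step-size schedules. A fixed mixture of $O(\log H)$ averages has the optimal order among all averaging schedules.

## 7 Discussion and Conclusion

The worst-case loss of IPE is governed by how consistent the iteration keeps its estimates. We have shown 1) that a soft update lowers the horizon exponent from $2$ to exactly $3/2$, 2) that $K$ stored functions lower it to exactly $1+1/(2K)$, and 3) that a logarithmic factor survives every averaging schedule.

The lower bounds use adversarial errors, and their constants are far from optimized. They do not cover rules that adapt their coefficients to the data or combine estimates nonlinearly. The upper bounds average functions, which agrees with averaging parameters when the model is linear in them. Whether several target networks help in deep reinforcement learning is an empirical question that we have not tested.

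## Broader Impact

This work is theoretical. It shows that an agent's estimates can stay within their usual error bound while its behavior is much worse, and it quantifies how far averaging reduces this risk. The guarantees assume a bound on the backup errors, which would have to be checked in any application.

## A Proofs

### A.1 Proposition 1

Both kinds of policy satisfy $\|\mathcal T^\pi V-V\|\le\operatorname{res}(V)$. Therefore $\|V^\pi-V\|\le\gamma\|V^\pi-V\|+\operatorname{res}(V)$, which gives $\|V^\pi-V\|\le H\operatorname{res}(V)$. The same argument with $\mathcal T$ gives $\|V^*-V\|\le H\operatorname{res}(V)$. The triangle inequality finishes the proof. ∎

### A.2 Proposition 2

Write $q_l=1-\tau_l$ and $w_j=\sum_lp_l\tau_lq_l^{j-1}$. Set $U_i=V_i=X^l_i=V_0$ for $i<0$. Then, for every integer $k$,
$$X_k^l=\sum_{j\ge1}\tau_lq_l^{j-1}U_{k-j},\qquad V_k=\sum_{j\ge1}w_jU_{k-j}.$$

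*Step 1: Reduction to $V_0=V^*$.* Let $V'_k,U'_k$ be the run started at $V^*$ with the same error vectors. Put $\beta=1-1/N_0$ and $D_0=\|V_0-V^*\|$. By the definition of $N_0$,
$$\sum_jw_j\beta^{-j}=\sum_l\frac{p_l\tau_l}{\tau_l-1/N_0}\le1+\frac2{N_0}\sum_l\frac{p_l}{\tau_l}\le1+\frac1H\le\frac1\gamma .$$
The bound $\|U_i-U_i'\|\le D_0\beta^i$ holds for $i<0$. If it holds for all $i<k$, then $\|V_k-V_k'\|\le D_0\beta^k/\gamma$, and contraction gives it for $i=k$. So the two residuals differ by at most $(1+\gamma)D_0\beta^k/\gamma\le3D_0e^{-k/N_0}$.

From now on let $V_0=V^*$. Then $U_i=\mathcal TV_i+e_i$ for all integers $i$, with $e_i=0$ for $i<0$. Induction gives $\|V_k-V^*\|\le\epsilon H$.

*Step 2: A recursion for differences.* Let $d(m)=\sup_k\|V_{k+m}-V_k\|$, which is at most $2\epsilon H$. For a single average, dropping the index $l$,
$$X_{k+m}-X_k=\sum_{i=1}^m\tau q^{i-1}(U_{k+m-i}-X_k)=\sum_{i=1}^m\sum_{j\ge1}\tau^2q^{i+j-2}(U_{k+m-i}-U_{k-j}).$$
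The two times in a summand differ by $m'=m-i+j\ge1$, so the two backups differ by at most $\gamma d(m')+2\epsilon$.

Let $\rho_l(n)=\tau_lq_l^{|n|}/(1+q_l)$. This is the law of the difference of two independent geometric variables with parameter $\tau_l$. Summing the coefficients with a given $m'$ over all $i\ge1$ would give $\rho_l(m'-m)$. The terms with $i>m$ contribute $\rho_l(m'+m)$. Put $\rho=\sum_lp_l\rho_l$ and
$$\mathcal K(m,m')=\rho(m'-m)-\rho(m'+m),\qquad m,m'\ge1.$$
This kernel is nonnegative, its row sums are at most one, and $d\le\mathcal K(\gamma d+2\epsilon\mathbf 1)$. Since $d$ is bounded, iterating gives
$$\gamma d\le2\epsilon\sum_{j\ge1}\gamma^j\mathcal K^j\mathbf 1.$$

*Step 3: Reflection.* Applying $\mathcal K$ to a function is the same as convolving its odd extension with $\rho$, and this convolution preserves oddness. Let $Z_j$ be a random walk from $0$ with step law $\rho$. Then
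$$(\mathcal K^j\mathbf 1)(m)=\mathbb E\operatorname{sign}(m+Z_j)=\Pr(-m<Z_j\le m).$$
Let $L$ be independent of the walk, with law $w$. Since $\mathcal TV_k-V_k=\sum_mw_m(\mathcal TV_k-\mathcal TV_{k-m}-e_{k-m})$, we obtain
$$\operatorname{res}(V_k)\le\epsilon+\gamma\sum_mw_md(m)\le2\epsilon\sum_{j\ge0}\gamma^j\Pr(-L<Z_j\le L). \tag{5}$$

*Step 4: Evaluating the sum.* By symmetry, the probability in (5) equals $\mathbb E\psi(Z_j)$, where $\psi(n)=\frac12[\Pr(L\ge|n|)+\Pr(L>|n|)]$. We have $\psi=\sum_lp_l\psi_l$, with $\psi_l(0)=1$ and $\psi_l(n)=\frac12(1+q_l)q_l^{|n|-1}$ for $n\neq0$. Summing geometric series and putting $x=\tan(\theta/2)$ gives the Fourier transforms
$$\hat\psi_l(\theta)=\frac{\tau_l(1+\cos\theta)}{1-2q_l\cos\theta+q_l^2}=\frac{(1+a_l)a_l}{a_l^2+x^2},$$
$$1-\hat\rho_l(\theta)=1-\frac{\tau_l^2}{1-2q_l\cos\theta+q_l^2}=\frac{(1-a_l^2)x^2}{a_l^2+x^2}.$$
By Parseval's identity, the sum in (5) equals $\frac1\pi\int_0^\pi\hat\psi/(1-\gamma\hat\rho)\,d\theta$, which is $A$. ∎

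### A.3 Theorem 1

Take $K=1$ in (3). Drop the factor $1/(1+x^2)$, and use $1/H+\gamma(1-a^2)\ge1-a^2$. This gives
$$A\le\frac2\pi\int_0^\infty\frac{(1+a)a\,dx}{a^2/H+(1-a^2)x^2}=\sqrt{H\,\frac{1+a}{1-a}}=\sqrt{\frac H{1-\tau}}.$$
Now apply Propositions 1 and 2. ∎

### A.4 Theorem 2

The mixture imitates a heavy-tailed distribution of lags. For linear operators, such distributions are known to make consecutive powers close (Dungey, 2011).

Here $B\ge2$ and $a_l=\frac12(2B)^{-l}$ for $l<K$. Put $a_K=0$ and $P_l=B^{-l}$, so that $P_K=1/H$. For $l<K$ we have $P_l/2\le p_l\le P_l$ and $\gamma p_l(1-a_l^2)\ge P_l/3$. The numerator in (3) is at most $\frac32\sum_{l<K}P_la_l/(a_l^2+x^2)$.

Fix $i<K$ and let $a_{i+1}<x\le a_i$. In the denominator keep terms $i$ and $i+1$, using $1/H$ as the latter when $i=K-1$. The denominator is then at least
$$\tfrac16\big(P_{i+1}+P_ix^2/a_i^2\big).$$
Splitting the numerator at $l=i$ and summing two geometric series gives
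$$\sum_{l<K}\frac{P_la_l}{a_l^2+x^2}\le\frac{2P_i}{a_i}+\frac{2P_{i+1}a_{i+1}}{x^2}.$$
Divide by $P_{i+1}+P_ix^2/a_i^2$ and integrate over this range of $x$. The first term contributes at most $\pi\sqrt{P_i/P_{i+1}}=\pi\sqrt B$, and the second at most $2$.

For $x\ge a_0$, the denominator is at least $1/6$, and $\int_0^\infty\sum_{l<K}P_la_l/(a_l^2+x^2)\,dx\le\pi$. Altogether,
$$A\le\frac{18}\pi\big[K(\pi\sqrt B+2)+\pi\big]\le40K\sqrt B.$$
Also $\sum_lp_l/\tau_l\le\frac12+\sum_{l<K}2^l\le2^K$ and $1/\tau_l\le2^KH$, which bounds $N_0$.

For $K\le\log_2H$, we have $\sqrt B\le4(\sqrt B-1)$, so $A\le160\Phi_K(H)$. For larger $K$, use only $\lfloor\log_2H\rfloor$ averages. Then $A\le80\log_2H\le250\Phi_K(H)$, because $\Phi_K(H)\ge\frac12\ln H$. Propositions 1 and 2 complete the proof. ∎

### A.5 Corollary 1

Let $\|f\|_*=\sup_\nu\mathbb E_\nu|f|$, where $\nu$ ranges over admissible distributions. By the Cauchy–Schwarz inequality, $\|e_k\|_*\le\sqrt C\epsilon$. We also have
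$$|\mathcal TQ-\mathcal TQ'|(s,a)\le\gamma\,\mathbb E_{s'}\max_{a'}|Q-Q'|(s',a').$$
An admissible distribution, followed by one transition and the maximizing action, is again admissible. So $\mathcal T$ is a $\gamma$-contraction in $\|\cdot\|_*$, and Proposition 2 gives $\limsup_k\|\mathcal TQ_k-Q_k\|_*\le2\sqrt C\epsilon A$.

Xie and Jiang (2020, Theorem 2) show that the greedy policy $\pi$ of any $Q$ satisfies
$$J(\pi^*)-J(\pi)\le H\big(\mathbb E_{d_{\pi^*}}[\mathcal TQ-Q]+\mathbb E_{d_\pi}[Q-\mathcal TQ]\big),$$
where $d_\pi$ is the normalized discounted occupancy. Occupancies are mixtures of admissible distributions, so the right side is at most $2H\|\mathcal TQ-Q\|_*$. ∎

### A.6 Theorem 3

For the scheme (4), put
$$w_j=c^\top M^{j-1}b,\qquad w(z)=\sum_{j\ge1}w_jz^j,\qquad u=\gamma w.$$
Then $u$ is a real rational function of degree at most $K$, and $u(0)=0$. Since $b=(I-M)\mathbf 1$, unrolling (4) gives
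$$V_k=\Big(1-\sum_{j=1}^kw_j\Big)V_0+\sum_{j=1}^kw_jU_{k-j}. \tag{6}$$
Let $\|\cdot\|_1$ denote the sum of the absolute values of the coefficients of a power series. Define
$$n=\lfloor H/3\rfloor,\qquad S=\sum_{j=1}^n\|u^j(1-u)\|_1.$$
The theorem follows from three lemmas.

**Lemma 1.** *If the scheme is sound, then $|u|<1$ in the open unit disc, $u$ has no pole in the closed disc, and $u(1)=\gamma$.*

*Proof.* Let $\zeta$ be an $m$-th root of unity. Consider the zero-reward cycle $s\mapsto s+1\pmod m$ with $V_0(s)=\zeta^s$. The iteration is linear here, so we may treat real and imaginary parts together. With exact backups, $V_k=v_kV_0$, and soundness gives $v_k\to0$. By (6),
$$\sum_kv_kz^k=\frac{1-w(z)}{(1-z)(1-\zeta u(z))}. \tag{7}$$
The left side is analytic in the open disc. If $u(z)=1/\zeta$ at a point of that disc, then $|w(z)|=1/\gamma\ne1$, and the right side has a pole. So $u$ omits every root of unity there.

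The function $u$ is not constant, since otherwise $v_k\equiv1$. Its image of the open disc is therefore open and connected in the Riemann sphere. This image contains $0$ and, by density of the roots of unity, misses the unit circle. Hence $|u|<1$, which also excludes poles on the boundary.

Finally, take $\zeta=1$ in (7), multiply by $1-z$, and let $z\uparrow1$. The left side tends to zero, so $w(1)=1$. ∎

**Lemma 2.** *For a sound scheme, there is an instance as described in Theorem 3 with inconsistency at least $\epsilon S/6$ and loss at least $\epsilon HS/2$.*

*Proof.* Start with the zero-reward chain $0\to1\to\dots\to n+1$, where the last state is absorbing. Let $V_0=0$, and allow errors only in states $1,\dots,n$. Write $\tilde V(i)$ and $\tilde e(i)$ for generating functions in time. By (6), $\tilde V(i)=u\tilde V(i+1)+w\tilde e(i)$ and $\tilde V(n+1)=0$. Therefore
$$\gamma\big(\tilde V(0)-\tilde V(1)\big)=-\sum_{j=1}^nu^j(1-u)\,\tilde e(j).$$
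Fix a large time $N$. Choose errors $\pm\epsilon$ so that all contributions to the coefficient of $z^N$ are nonnegative. That coefficient is then at least $2\epsilon S/3$.

Let $D\ge2\epsilon S/3$ be the maximum of $\gamma|V_k(i)-V_k(i+1)|$ over $k\le N$ and $i\le n$. Take a maximizing pair $(k,i)$ with $k$ as small as possible. After negating all errors if necessary, $\gamma(V_k(i)-V_k(i+1))=D$. By minimality of $k$, we can choose $R\in[3D/4,D)$ with $R\ge\gamma(V_{k'}(i)-V_{k'}(i+1))$ for every $k'<k$.

Add a self-loop with reward $-R$ at state $i$. The optimal values remain zero. Before time $k$, the loop never has a larger lookahead than the forward action, so $V_0,\dots,V_k$ are unchanged. At time $k$, its lookahead exceeds that of the forward action by $D-R>0$.

Telescoping along the chain gives
$$(1-\gamma)|V_k(i)|\le\frac{(n+1)D}{H-1}\le\frac D2.$$
Thus $V_k(i)$ exceeds the loop's lookahead by $R+(1-\gamma)V_k(i)\ge D/4$. It follows that $\operatorname{inc}(V_k)\ge D/4$, and that both the evaluation policy and the greedy policy take the loop. Their loss is at least $RH\ge\epsilon HS/2$. Delaying the error sequence makes $k$ arbitrarily large. ∎

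For plain value iteration, $u=\gamma z$, so $S=(1+\gamma)\sum_{j=1}^n\gamma^j\ge0.3H$. This gives the bound $\epsilon H^2/7$ stated in Section 6.

**Lemma 3.** *For a sound scheme, $S\ge c_1\Phi_K(H)$ with an absolute constant $c_1>0$.*

*Proof.* Let $m_j=\max_{|z|\le1}|u^j(1-u)|$, so that $S\ge\sum_{j=1}^nm_j$. Put
$$\lambda=\frac{\ln H}{2K}-19.$$

*Step 1: The case $\lambda<2$.* On $[0,1]$, the function $u$ takes every value in $[0,\gamma]$, including $j/(j+1)$ for $j\le n$. Hence $m_j\ge1/(e(j+1))$, a familiar bound in operator theory (see Kalton et al., 2004). Summing gives $S\ge\frac19\ln H$. When $\lambda<2$, we also have $\Phi_K(H)\le\frac12e^{21}\ln H$, and the lemma follows. Assume from now on that $\lambda\ge2$.

*Step 2: The modulus.* Define
$$F(s)=1-u\Big(\frac{1-s}{1+s}\Big),\qquad y(t)=\ln F(e^t).$$
By Lemma 1, $F$ maps the open right half-plane into itself, with $F(0)=1/H$ and $F(1)=1$. The Schwarz–Pick inequality $|F'(s)|\le\operatorname{Re}F(s)/\operatorname{Re}s$ gives $|y'|\le1$.

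Factor $F$ as a constant times $\prod_i(s-\xi_i)^{\sigma_i}$, with $\sigma_i=\pm1$. There are at most $2K$ factors, and each $\xi_i$ is nonzero with $\operatorname{Re}\xi_i\le0$. Put
$$t_i=\ln|\xi_i|,\qquad\nu(t)=\sum_{i:\,t_i<t}\sigma_i,\qquad g(t)=\sum_ie^{-|t-t_i|}.$$
Then $\int_{\mathbb R}g\le4K$. At $s=e^t$ we have $y'(t)=\sum_i\sigma_is/(s-\xi_i)$ and $|s-\xi_i|\ge\max\{s,|\xi_i|\}$. Comparing each fraction with $1$ when $t_i<t$, and with $0$ otherwise, gives
$$|y'(t)-\nu(t)|\le g(t). \tag{8}$$

*Step 3: The phase.* Suppose $g(t)\le1/8$. Write each factor as $s(1-\xi_i/s)$ when $t_i<t$, and as $-\xi_i(1-s/\xi_i)$ otherwise. Since $|\log(1-x)|\le\frac87|x|$ for $|x|\le\frac18$,
$$F(e^{t+\mathrm i\varphi})=\exp\big(y(t)+\mathrm i\nu(t)\varphi+\eta\big),\qquad|\eta|\le3g(t),\quad0\le\varphi\le\frac\pi2. \tag{9}$$
If $|\nu(t)|\ge2$, the choice $\varphi=\pi/|\nu(t)|$ gives $\operatorname{Re}F<0$, which is impossible. So $|\nu(t)|\le1$. If $\nu(t)=1$, the choice $\varphi=\pi/2$ gives a point of the closed disc at which
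$$|1-u|\ge\tfrac23e^{y(t)},\qquad|u|\ge1-\operatorname{Re}F\ge1-\tfrac92g(t)e^{y(t)}. \tag{10}$$

*Step 4: Many levels of $y$ occur where $g$ is small.* Let $t_*=\sup\{t\le0:y(t)\le-\ln H\}$, with $t_*=-\infty$ if this set is empty. Define
$$\mathcal G=\{t\in(t_*,0):\nu(t)=1,\ g(t)\le1/8\}.$$
If $\nu(t)=1$, an odd number of the $t_i$ lie below $t$. So $\mathcal G$ meets at most $K$ of the intervals into which the $t_i$ divide the line. On each of these, $g$ is a nonnegative combination of $e^{-t}$ and $e^t$, and hence convex. Thus $\mathcal G$ is a union of at most $K$ intervals. They are bounded because $\nu=0$ near $-\infty$.

On one such interval, with endpoints $t_-\le t_+$, we have
$$g(t)\le\tfrac18\big(e^{-(t-t_-)}+e^{-(t_+-t)}\big),$$
so $g$ integrates to at most $1/4$ there. Let $\mathcal E$ consist of the points of $\mathcal G$ at distance at least $\lambda$ from both ends of their interval. For $t\in\mathcal E$, this bound, (8) and $y(t_-)\ge-\ln H$ give
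$$g(t)\le\tfrac14e^{-\lambda},\qquad y(t)\ge-\ln H+\lambda-\tfrac14. \tag{11}$$

We now bound the integral of $\max\{y',0\}$ over $(t_*,0)\setminus\mathcal E$.

- The set where $g>1/8$ has length at most $32K$, so it contributes at most $32K$.
- The set where $g\le1/8$ and $\nu\le0$ contributes at most $\int g\le4K$, by (8).
- The set $\mathcal G\setminus\mathcal E$ contributes at most $2K\lambda$.

The total is at most $\ln H-2K$. Every level in $(-\ln H,0)$ is attained at a point of $(t_*,0)$ where $y'\ge0$. Therefore $Y=y(\mathcal E)\cap(-\ln H,0)$ has measure at least $2K$.

*Step 5: Summing over levels.* Let $v\in Y$, and let $j$ be an integer with $1\le j\le e^{\lambda-v}/4$. By (11), $j\le e^{1/4}H/4\le H/3$, so $j\le n$. By (10), (11) and Bernoulli's inequality,
$$m_j\ge\tfrac23e^v\big(1-\tfrac98je^{v-\lambda}\big)\ge\tfrac13e^v.$$
The integral of $e^v$ over a set is at most its supremum on that set. Hence
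$$S\ge\frac13\sum_{j\ge1}\int_Ye^v\,\mathbf 1\{j\le e^{\lambda-v}/4\}\,dv=\frac13\int_Ye^v\Big\lfloor\frac{e^{\lambda-v}}4\Big\rfloor dv\ge\frac{Ke^\lambda}{12}.$$
The last step uses $\lfloor x\rfloor\ge x/2$ for $x\ge1$. Since $e^\lambda=e^{-19}H^{1/(2K)}$, the lemma follows, and with it Theorem 3. ∎

### A.7 Theorem 4

We first convert an overestimate at one state into loss at the prescribed time $k$.

**Lemma 4.** *Run an averaging schedule from $V_0=0$ in a zero-reward MDP. Suppose that a state $o$ has no incoming transitions and that $V_k(o)-(\mathcal TV_k)(o)=G$. After adding at most one action, with $V^*$ still zero, every evaluation policy and every greedy policy of $V_k$ has loss at least $(G-3\epsilon)H$.*

*Proof.* We may assume $G>3\epsilon$. Add a self-loop at $o$ with reward $-R$, where $R=G-2\epsilon$. Estimates at other states do not change. Since the weights are nonnegative, $V_k(o)$ cannot decrease. So every old action has lookahead at most $V_k(o)-G$.

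We still have $V^*=0$ and $\|V_k\|\le\epsilon H$. The loop's lookahead is therefore within $\epsilon$ of $V_k(o)-R$. It lies strictly above all other lookaheads and strictly below $V_k(o)$. Both kinds of policy take the loop and lose $RH$. ∎

Define a Markov chain on times. It starts at $I_0=k$, moves from $i$ to $i'<i$ with probability $w_{i,i'}$, and is absorbed at $-1$. A subscript on $\mathbb E$ or $\Pr$ indicates a different starting time. With $U_{-1}=V_0$, we have $V_i=\mathbb E_iU_{I_1}$.

In this proof let $n=\lfloor H/2\rfloor$, so that $\gamma^n\ge1/2$. In the one-state MDP that defines progress, $V_k=\mathbb E\gamma^{\sigma-1}$, where $\sigma$ is the absorption time. Progress therefore implies
$$\Pr(I_n=-1)\le1/4. \tag{12}$$

**Part (a).** We obtain a constant overestimate from each scale $m=1,4,16,\dots$ with $4m\le n$. There are $\lfloor\log_4(H/2)\rfloor$ such scales.

*One scale.* For each threshold $t\in\{0,\dots,k\}$, define
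$$\theta_t=\frac1m\sum_{j=m+1}^{2m}\Pr(I_j\ge t),\qquad\eta^m_t(i)=\big(\theta_t-\mathbf 1\{i\ge t\}\big)\mathbf 1\{i\ge0\}.$$
Then $|\eta^m_t|\le1$. For $-1\le i\le k$, put
$$\phi_m(i)=\max_t\sum_{j=m+1}^{2m}\mathbb E_i\,\eta^m_t(I_j).$$
The choice $t=k$ shows that $\phi_m\ge0$. The definition of $\theta_t$ then gives $\phi_m(k)=0$. For $i\ge0$, the choice $t=i$ gives
$$\phi_m(i)\ge m\,\theta_i\Pr{}_i(I_{2m}\ge0).$$
Let $I'$ be an independent copy of the chain. Since $\theta_i\ge\Pr(I'_{2m}\ge i)$, the Markov property, symmetry and (12) yield
$$\mathbb E\phi_m(I_{2m})\ge m\Pr\big(I'_{2m}\ge I_{2m},\ I_{4m}\ge0\big)\ge m\big(\tfrac12-\tfrac14\big).$$
By telescoping, some $r_m\in\{0,\dots,2m-1\}$ satisfies
$$\mathbb E\phi_m(I_{r_m+1})-\mathbb E\phi_m(I_{r_m})\ge1/8. \tag{13}$$

*Combining the scales.* Build a zero-reward MDP with layers $0,\dots,n$, followed by an absorbing state. Layer $0$ is a single state $o$, and every action advances one layer. On leaving layer $d$, the action selects a threshold $t_m$ for each scale with $r_m=d$. The state records all thresholds selected so far.

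At time $i$, put the error $\epsilon\gamma^{n-d}\eta^m_{t_m}(i)$ in each state of layer $d\in\{r_m+m+1,\dots,r_m+2m\}$. All other errors are zero. These blocks of layers lie in the disjoint intervals $(m,4m)$, so every error has size at most $\epsilon$.

By backward induction over the layers, each backup is a sum of one term per scale, and the term for scale $m$ depends on no threshold other than $t_m$. Indeed, averaging over time preserves this form, and a maximum over separate thresholds splits into separate maxima. At layer $r_m$, the term for scale $m$ in $U_i$ is $\epsilon\gamma^{n-r_m}\phi_m(i)$. Therefore
$$U_i(o)=(\mathcal TV_i)(o)=\epsilon\gamma^n\sum_m\mathbb E_i\phi_m(I_{r_m}),\qquad V_k(o)=\epsilon\gamma^n\sum_m\mathbb E\phi_m(I_{r_m+1}).$$
By (13), $G\ge\epsilon\lfloor\log_4(H/2)\rfloor/16$. Lemma 4 gives (a).

**Part (b).** Mark each time $i\in\{0,\dots,k-1\}$ independently with probability $\alpha_i$. Then $I_j$ can be realized as the $j$-th largest marked time, or $-1$ if there is none. Progress means $\prod_{i<k}(1-\alpha_i/H)\le1/8$. Since $1-x\ge e^{-2x}$ on $[0,1/2]$, this implies $\sum_{i<k}\alpha_i\ge H$.

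Let $N_t$ count the marks in $\{t,\dots,k-1\}$. For each integer $r\ge1$ with $(3r+\frac32)^2\le H/2$, choose $t_r\ge0$ with $9r^2\le\mathbb EN_{t_r}\le9r^2+1$. There are at least $\sqrt{H/18}-\frac32$ such integers. Since $\operatorname{Var}N_t\le\mathbb EN_t$, Chebyshev's inequality gives
$$\Pr(N_{t_r}\in W_r)\ge\tfrac34,\qquad W_r=\big[(3r-\tfrac32)^2,(3r+\tfrac32)^2\big).$$
The windows $W_r$ are disjoint.

Use the zero-reward chain $0\to1\to\dots\to n+1$ with $o=0$. For $j\in W_r$, set $e_i(j)=-\epsilon\mathbf 1\{i\ge t_r\}$. Set all other errors, including $e_{-1}$, to zero. Unrolling the iteration gives
$$G=\sum_{j=1}^n\gamma^j\big(\mathbb Ee_{I_{j+1}}(j)-\mathbb Ee_{I_j}(j)\big)=\epsilon\sum_r\sum_{j\in W_r}\gamma^j\Pr(N_{t_r}=j).$$
Hence
$$G\ge\tfrac38\epsilon\big(\sqrt{H/18}-\tfrac32\big)\ge\epsilon\big(\tfrac1{12}\sqrt H-1\big),$$
and Lemma 4 gives (b). ∎
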